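\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}

\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dtv}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Statistical Queries from Coarse Labels by Greedy Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

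\begin{abstract}
A coarse label is a set of classes known to contain the true class of an example. Fotakis, Kalavasis, Kontonis and Tzamos proved that every statistical query about the true classes can be answered in polynomial time from coarse labels, provided that the unknown coarsening is $\alpha$-information preserving. For $k$ classes and tolerance $\tau$, they use $\wt O(k^4/(\tau^3\alpha^2))$ examples.

We give a short, elementary proof of their theorem, with the better bound $\wt O(k^3/(\tau^2\alpha^2))$. The algorithm attaches one random bit to each label and then increments integer counters greedily. Its analysis, running time included, rests on the AM--GM, Cauchy--Schwarz and Markov inequalities. It needs no rejection sampling, no approximation by a net, and no theorem on concentration or convex optimization.
\end{abstract}

\section{Introduction}

Annotators often know only part of the answer. One of them can tell an oak from a beech but calls every conifer a conifer, while another has the opposite expertise. In the dataset that they produce, each example carries a set of possible classes, and the learner may not know how these sets were chosen. Fotakis, Kalavasis, Kontonis and Tzamos~\cite{FKKT21} showed that such data suffice to run any algorithm in the Statistical Query (SQ) model of Kearns~\cite{Kea98}, as long as the annotators jointly retain enough information. The purpose of this paper is to prove their theorem more simply.

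\subsection{The Model and Our Results}

The following two definitions are those of~\cite{FKKT21}.

\begin{definition}[Coarsely Labeled Examples]
\label{def:model}
Let $\D$ be a distribution on $\mathcal X\times[k]$, where $\mathcal X$ is any domain, and let $\pi$ be a distribution over partitions of $[k]$. Take $(x,z)\sim\D$ and, independently, $\mathcal S\sim\pi$. The learner sees $(x,S)$, where $S$ is the cell of $\mathcal S$ containing the fine label $z$. We write $\D_\pi$ for the law of $(x,S)$. When there is no context $x$ and $z$ has law $\vec p$, we write $\vec p_\pi$ for the law of $S$.
\end{definition}

\begin{definition}[Information Preservation]
\label{def:preserving}
For $\alpha\in(0,1]$, the distribution $\pi$ is $\alpha$-information preserving if $\dtv(\vec p_\pi,\vec u_\pi)\ge\alpha\cdot\dtv(\vec p,\vec u)$ for all distributions $\vec p,\vec u$ on the fine labels.
\end{definition}

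The learner knows neither $\D$ nor $\pi$. It receives a bounded function $q$ and has to estimate $\E_{(x,z)\sim\D}[q(x,z)]$.

\begin{question}
Can this be done efficiently by an explicit algorithm with an entirely elementary analysis?
\end{question}

We show that it can.

\begin{theorem}[SQ from Coarsely Labeled Examples]
\label{thm:main}
Let $\pi$ be $\alpha$-information preserving, let $q:\mathcal X\times[k]\to[-1,1]$ be computable in time $T$, and let $\tau,\delta\in(0,1)$. Given
\[
N=O\left(\frac{k^2}{\tau^2\alpha^2}\Big(k\log\frac{2k}{\tau\alpha}+\log\frac1\delta\Big)\right)
\]
independent examples from $\D_\pi$, Algorithm~\ref{alg:sq} runs in $\poly(N,T)$ time, and with probability at least $1-\delta$ its output $\wh r$ satisfies $\big|\wh r-\E_{(x,z)\sim\D}[q(x,z)]\big|\le\tau$.
\end{theorem}

This implies the main theorem of~\cite{FKKT21}, which is the same statement with $\mathcal X=\reals^d$ and $N=\wt O(k^4/(\tau^3\alpha^2)\log(1/\delta))$. Appendix~\ref{app:quadratic}, which is not needed for Theorem~\ref{thm:main}, saves one more factor of $k$.

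\subsection{Related Work}

The closest work is~\cite{FKKT21}, and we know of no other proof of its main theorem. We keep its outer plan, which is to split the query by label and reduce each part to learning a discrete distribution by likelihood. Both halves of the plan become simpler.

To learn a discrete distribution, \cite{FKKT21} truncate the simplex, maximize the likelihood by convex optimization, and build a net. They apply a likelihood-ratio inequality from~\cite{Mas07} on the net and move to and from the net by Lipschitz estimates. Here one greedy rule does both the optimization and the discretization. We take a union bound directly over its possible outputs, so there is no truncation or rounding error to control.

To reduce a query to distribution learning, \cite{FKKT21} separate its positive and negative parts, perform rejection sampling, estimate the acceptance probability, and treat small acceptance probabilities as a special case. We flip essentially the same coin, but record its outcome as part of the label. The query becomes a linear function of the learned distributions, and a single norm inequality replaces those four steps.

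Our ingredients have precedents. Greedy likelihood maximization for mixtures was analyzed by Li and Barron~\cite{LB99}. Our rule is also a relative of the Frank--Wolfe method, whose convergence on such objectives was studied by Zhao and Freund~\cite{ZF20}. Bounding a greedy step by averaging over a fractional solution is a familiar device; its use for $D$-optimal design by Madan, Singh, Tantipongpipat and Xie~\cite{MSTX19} is close to ours. Applying Markov's inequality to the square root of a likelihood ratio and summing over estimators with short descriptions is the classical argument used by Barron and Cover~\cite{BC91}. The same Markov step underlies the inequality quoted in~\cite{FKKT21}.

The model is an instance of coarsening at random~\cite{HR91}. When $\pi$ is known, the coarsening can be inverted linearly~\cite{VRW17}. The paper~\cite{FKKT21} also contains separate results on Gaussian mean estimation, which we do not treat; see~\cite{KMZZZ26} for recent progress on that problem.

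\section{Notation and Preliminaries}

Logarithms are natural, $[m]=\{1,\dots,m\}$, $\vec e_i$ is the $i$-th standard basis vector, and $\Delta^m$ is the set of probability vectors on $[m]$. For any $\vec v\in\reals^m$ we put $\vec v(S)=\sum_{i\in S}\vec v_i$. Total variation distance is $\dtv(\vec p,\vec u)=\|\vec p-\vec u\|_1/2$.

For a nonempty set $S$, let $w(S)=\Pr_{\mathcal S\sim\pi}[S\in\mathcal S]$. A label lies in exactly one cell of each partition, and $S$ is observed exactly when it is a cell and contains the label. Hence
\begin{equation}
\label{eq:weights}
\sum_{S\ni i}w(S)=1\ \text{ for every label } i,
\qquad\qquad
\vec p_\pi(S)=w(S)\,\vec p(S)\,.
\end{equation}
For distributions $P,Q$ on a finite set, let $\rho=\sum\sqrt{PQ}$. By Cauchy--Schwarz,
$4\,\dtv(P,Q)^2\le\sum(\sqrt P-\sqrt Q)^2\cdot\sum(\sqrt P+\sqrt Q)^2=4(1-\rho^2)$.
This gives the standard bound
\begin{equation}
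\label{eq:affinity}
\sum\sqrt{PQ}\le\exp\big(-\dtv(P,Q)^2/2\big)\,.
\end{equation}

\section{Supervised Learning from Coarse Data}

\subsection{Overview of the Proof of Theorem~\ref{thm:main}}

To learn a distribution from coarse samples, we keep one counter per label and repeatedly increment the counter that most increases the likelihood. The normalized counters end up nearly as likely as the true distribution. They can take only a limited number of values, and any fixed value far from the truth has an exponentially small chance of being that likely. This is the content of Section~\ref{sec:marginals}.

To answer a query, we replace the context $x$ by a random sign $b$ with mean $q(x,j)$, and learn the joint law of $(b,z)$.\footnote{As in~\cite{FKKT21}, we allow coin flips with a computed bias. If only fair bits are available, first round $q$ to $O(\log(2/\tau))$ binary digits and halve $\tau$.} The contribution of label $j$ to the query is the difference of two entries of this law. Section~\ref{sec:reduction} checks that attaching the sign loses at most a factor $3$ in $\alpha$.

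\begin{algorithm}[ht]
\caption{Statistical Queries by Greedy Counting.}
\label{alg:sq}
\begin{algorithmic}[1]
\Procedure{StatQuery}{$q,(x_1,S_1),\dots,(x_N,S_N)$}
\For{$j\in[k]$}
\State Draw independent signs $b_n\in\{\pm1\}$ with means $q(x_n,j)$, for $n\in[N]$.
\State $\wh{\vec p}^{\,j}\gets\textsc{Greedy}(\{b_1\}\times S_1,\dots,\{b_N\}\times S_N)$. \Comment{\emph{Labels are $\{\pm1\}\times[k]$.}}
\EndFor
\State Output $\wh r\gets\sum_{j=1}^k\big(\wh{\vec p}^{\,j}(+1,j)-\wh{\vec p}^{\,j}(-1,j)\big)$.
\EndProcedure
\vspace{2mm}
\Procedure{Greedy}{$S_1,\dots,S_N$} \Comment{\emph{Nonempty subsets of a set of $m$ labels.}}
\State $\vec c\gets(N,\dots,N)\in\mathbb Z^m$.
\For{$mN^2$ rounds}
\State $\vec c\gets\vec c+\vec e_i$, where $i$ maximizes $\prod_{n=1}^N(\vec c+\vec e_i)(S_n)$.
\EndFor
\State Output $\wh{\vec p}\gets\vec c/\|\vec c\|_1$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

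\subsection{Learning Distributions Over Fine Labels}
\label{sec:marginals}

\begin{proposition}
\label{prop:learn}
There is an absolute constant $C$ with the following property. Let $\vec p\in\Delta^m$, let $\pi$ be an $\alpha$-information preserving distribution over partitions of $[m]$, and let $\eps,\delta\in(0,1)$. Given
\[
N\ge\frac{C}{\eps^2\alpha^2}\Big(m\log\frac{2m}{\eps\alpha}+\log\frac1\delta\Big)
\]
independent samples from $\vec p_\pi$, the procedure \textup{\textsc{Greedy}} runs in $\poly(N)$ time, and with probability at least $1-\delta$ its output satisfies $\dtv(\wh{\vec p},\vec p)\le\eps$.
\end{proposition}

\begin{proof}
The final counters sum to $M=mN(N+1)$. Each of the $mN^2$ rounds compares $m$ products of $N$ integers bounded by $M$, and $m\le N$, so the running time is polynomial. For a nonnegative vector $\vec v$, define
\[
G(\vec v)=\Big(\prod_{n=1}^N\vec v(S_n)\Big)^{1/N},
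\qquad\text{and let}\qquad
\gamma=\frac N{N+1}\,.
\]

\begin{claim}
\label{claim:greedy}
Every round increases $G(\vec c)$ by at least $\gamma\,G(\vec p)$.
\end{claim}

\begin{proof}
We always have $\vec c(S_n)\ge N$, and $\log(1+1/s)\ge1/(s+1)\ge\gamma/s$ for $s\ge N$. Together with $e^t\ge1+t$, this gives, for every label $i$,
\[
\frac{G(\vec c+\vec e_i)}{G(\vec c)}
=\exp\bigg(\frac1N\sum_{n:\,i\in S_n}\log\Big(1+\frac1{\vec c(S_n)}\Big)\bigg)
\ge1+\frac\gamma N\sum_{n:\,i\in S_n}\frac1{\vec c(S_n)}\,.
\]
The best label does at least as well as the average over $i\sim\vec p$. Hence, by AM--GM,
\[
\max_i\frac{G(\vec c+\vec e_i)}{G(\vec c)}
\ge1+\frac\gamma N\sum_{n=1}^N\frac{\vec p(S_n)}{\vec c(S_n)}
\ge1+\gamma\,\frac{G(\vec p)}{G(\vec c)}\,.
\qedhere
\]
\end{proof}

Summing over the $mN^2$ rounds and dividing by $M$, we get $G(\wh{\vec p})\ge\gamma^2G(\vec p)$. Now $\gamma^N\ge1/e$, and almost surely every $\vec p(S_n)$ is positive. Thus $\vec u=\wh{\vec p}$ satisfies
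\begin{equation}
\label{eq:likely}
\prod_{n=1}^N\sqrt{\frac{\vec u(S_n)}{\vec p(S_n)}}\ \ge\ \frac1e\,.
\end{equation}
On the other hand, fix any $\vec u\in\Delta^m$ with $\dtv(\vec u,\vec p)>\eps$, and put $\eta=\eps^2\alpha^2/2$. By \eqref{eq:weights}, \eqref{eq:affinity} and information preservation,
\[
\E_{S\sim\vec p_\pi}\sqrt{\frac{\vec u(S)}{\vec p(S)}}
=\sum_S\sqrt{\vec u_\pi(S)\,\vec p_\pi(S)}\le e^{-\eta}\,.
\]
By independence and Markov's inequality, this $\vec u$ satisfies \eqref{eq:likely} with probability at most $e^{1-N\eta}$. Whatever the data, $\wh{\vec p}$ lies in $\{\vec u\in\Delta^m:M\vec u\in[M]^m\}$, a fixed set with at most $(2mN^2)^m$ elements. A union bound gives
\[
\Pr\big[\dtv(\wh{\vec p},\vec p)>\eps\big]
\le(2mN^2)^m\,e^{1-N\eta}
\le(32m^3/\eta^2)^m\,e^{1-N\eta/2}\le\delta\,.
\]
The second inequality uses $N\le(4m/\eta)\,e^{N\eta/(4m)}$, and the third holds when $C$ is large enough.
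\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}
\label{sec:reduction}

Fix $j\in[k]$. Given $(x,z)\sim\D$, let $b\in\{\pm1\}$ be a fresh random sign with mean $q(x,j)$, and let $\vec p^j$ be the law of $(b,z)$. Then $\E[q(x,j)\vec1\{z=j\}]=\E[b\,\vec1\{z=j\}]$. Summing over $j$,
\begin{equation}
\label{eq:linear}
\E_{(x,z)\sim\D}[q(x,z)]=\sum_{j=1}^k\big(\vec p^j(+1,j)-\vec p^j(-1,j)\big)\,.
\end{equation}
Let $\pi'$ be the law of the partition $\{\{a\}\times S: a\in\{\pm1\},\,S\in\mathcal S\}$ of $\{\pm1\}\times[k]$, where $\mathcal S\sim\pi$. Since $\mathcal S$ is independent of $(b,z)$, the sets $\{b_n\}\times S_n$ in the $j$-th call to \textsc{Greedy} are independent samples from $\vec p^j_{\pi'}$.

\begin{claim}
\label{claim:bit}
The distribution $\pi'$ is $(\alpha/3)$-information preserving.
\end{claim}

\begin{proof}
Consider the seminorm $\|\vec v\|_\pi=\sum_Sw(S)\,|\vec v(S)|$ on $\reals^k$. If the entries of $\vec v$ sum to zero, then $\vec v$ is a multiple of a difference of two distributions, so $\alpha\|\vec v\|_1\le\|\vec v\|_\pi$ by Definition~\ref{def:preserving}. For general $\vec v$, let $s=\sum_i\vec v_i$. By \eqref{eq:weights}, we have $\|\vec e_1\|_\pi=1$ and $|s|=|\sum_Sw(S)\vec v(S)|\le\|\vec v\|_\pi$. Therefore
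\[
\alpha\|\vec v\|_1
\le\alpha\|\vec v-s\vec e_1\|_1+|s|
\le\|\vec v-s\vec e_1\|_\pi+|s|
\le\|\vec v\|_\pi+2|s|
\le3\|\vec v\|_\pi\,.
\]
Under $\pi'$ the set $\{a\}\times S$ has weight $w(S)$. So, for distributions $\vec p,\vec u$ on $\{\pm1\}\times[k]$,
\[
\|\vec p_{\pi'}-\vec u_{\pi'}\|_1
=\sum_{a=\pm1}\|\vec p(a,\cdot)-\vec u(a,\cdot)\|_\pi
\ge\frac\alpha3\,\|\vec p-\vec u\|_1\,.
\qedhere
\]
\end{proof}

Apply Proposition~\ref{prop:learn} to $\pi'$ with $m=2k$, accuracy $\eps=\tau/(2k)$ and failure probability $\delta/k$. The number of examples it requires is the one stated in the theorem. By a union bound, with probability at least $1-\delta$ we have $\|\wh{\vec p}^{\,j}-\vec p^j\|_1\le\tau/k$ for all $j\in[k]$, and then \eqref{eq:linear} gives $|\wh r-\E[q(x,z)]|\le\tau$. The algorithm makes $kN$ evaluations of $q$ and $k\le N$ calls to \textsc{Greedy}, so it runs in $\poly(N,T)$ time. \qed

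\appendix

\section{Quadratic Dependence on the Number of Labels}
\label{app:quadratic}

Proposition~\ref{prop:learn} and Claim~\ref{claim:bit} let us learn the law of $(b,z)$ for any sign $b$ generated from $x$ and fresh randomness. A different choice of signs saves a further factor of $k$. We borrow the idea of encoding a vector by the side of a random halfspace on which it falls from locally private mean estimation~\cite{DJW18}.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, the same accuracy and confidence can be reached in $\poly(N,T)$ time with
\[
N=O\left(\frac{k}{\tau^2\alpha^2}\Big(k\log\frac{2k}{\tau\alpha}+\log\frac1\delta\Big)\right).
\]
\end{proposition}

\begin{proof}
Let $Y$ be a sum of $k$ independent uniform signs, and let $\kappa=\E|Y|/k$, which can be computed from binomial coefficients. H\"older's inequality gives $k=\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$. Since $\E Y^4\le3k^2$, we have $\kappa\ge1/\sqrt{3k}$.

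Given $\vec\sigma\in\{\pm1\}^k$ and $(x,z)\sim\D$, draw independent signs $s_1,\dots,s_k$ with means $q(x,1),\dots,q(x,k)$. Let $b$ be the sign of $\sum_is_i\vec\sigma_i$, with ties broken by a fair coin, and put $F(\vec\sigma)=\E[b\,\vec\sigma_z\mid\vec\sigma]\in[-1,1]$. Suppose that $\vec\sigma$ is uniform. Conditionally on $(x,z,s)$, the products $s_i\vec\sigma_i$ are then independent uniform signs, so by symmetry $\E[b\,s_i\vec\sigma_i\mid x,z,s]=\kappa$ for every $i$. Consequently,
\[
\E[F(\vec\sigma)]=\kappa\,\E[s_z]=\kappa\,\E[q(x,z)]\,.
\]

Draw $R=\lceil8\log(4/\delta)/(\kappa\tau)^2\rceil$ independent uniform vectors $\vec\sigma$. Hoeffding's inequality says that the average of $R$ independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-Rt^2/2}$. So, with probability at least $1-\delta/2$, the average of the values $F(\vec\sigma)$ is within $\kappa\tau/2$ of $\kappa\,\E[q(x,z)]$.

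For each of these vectors, use \textsc{Greedy} on the same $N$ examples to learn the law of $(b,z)$ within total variation distance $\kappa\tau/4$, with failure probability $\delta/(2R)$. By Proposition~\ref{prop:learn} and Claim~\ref{claim:bit}, the stated $N$ suffices. With probability at least $1-\delta/2$, this estimates all $R$ values $F(\vec\sigma)$ within $\kappa\tau/2$. Hence the average of the estimates, divided by $\kappa$, is within $\tau$ of $\E[q(x,z)]$ with probability at least $1-\delta$. Since $R=O(N)$, the running time is $\poly(N,T)$.
\end{proof}

\end{document}
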